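# Inflationary Fan-Outs in Causal Models without Entanglement Swapping

Claude

*Autonomous unpublished manuscript*

**Abstract.** An inflation has a fan-out when one latent node feeds several copies of the same party. Because nonclassical systems cannot be broadcast, fan-outs are ordinarily applied only to classical sources. We ask what a fan-out really assumes, and find that a source of any kind can be fanned out if the party at its *other* end does not swap entanglement. For networks of bipartite sources, a pattern of fan-outs is valid for all wirings of no-signalling boxes if and only if it is acyclic. This yields constraints that all such wirings obey and that quantum theory violates. We obtain a Bell inequality of this kind for three parties with binary settings and outcomes, violated using only bipartite entanglement. We also separate bipartite quantum sources from wirings of $K$-partite boxes using the optimal number of parties, $K+1$. Without settings, we prove that the triangle distribution of Renou et al. requires all three parties to swap entanglement in every generalized probabilistic theory, so that PR boxes cannot simulate it. Finally, the Spiral inflation is valid as soon as one source is classical, and it has a quantum violation with three outcomes.

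## I. Introduction

The **inflation technique** of Wolfe, Spekkens and Fritz [1] tests whether a distribution is compatible with a causal structure by assembling copies of the latent and observed nodes into a larger structure. For classical models it gives a complete hierarchy of tests [2]. For quantum theory and other **generalized probabilistic theories** (GPTs), Ref. [1] identifies an obstacle, the **inflationary fan-out**, which appears to require broadcasting a nonclassical system. Theory-independent constraints have accordingly been derived from inflations without fan-outs [3–5], and hybrid inflations fan out only the sources that are assumed to be classical [6].

Here we ask how much a fan-out actually assumes. Suppose that $C$ and $A$ share a source, and that $C$ measures first. If this leaves the remaining systems in a mixture of product states, then one can sample a term of the mixture and *prepare* the state of $A$'s system as often as one likes. No unknown state is copied. A fan-out towards $A$ can thus be justified by a property of $C$'s measurement, whatever the source may be. We determine exactly which patterns of fan-outs can be combined in this way (Theorem 4).

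The main examples of such measurements are **wirings** of no-signalling boxes [7, 8]. Wirings violate Bell inequalities more strongly than quantum theory does, and it has proven hard to find anything that bipartite quantum sources can do and bipartite boxes cannot, once every pair of parties may share boxes. The known tripartite inequalities for wirings [5, 9, 10] are violated using tripartite entanglement. Coiteux-Roy, Wolfe and Renou [5] conjectured that, among three parties, *some* GPT with bipartite sources outperforms wirings. Bierhorst and Prakash [11] asked whether quantum theory does, and showed that PR boxes reproduce the standard witnesses of entangled measurements. The strongest result that we know of is due to Bierhorst, Ghosal and Patra [12]. They separate bipartite quantum sources from wirings of $K$-partite boxes using $K+2$ parties, and leave open the case of $K+1$ parties. We settle this case for every $K\ge2$ (Theorem 7), and for $K=2$ we do so with binary settings and outcomes (Theorem 6). This answers the question of [11] and proves the conjecture of [5].

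A related question concerns the Triangle scenario without settings. Renou et al. [13] suggested that their quantum distribution, now called RGB4, cannot be simulated with PR boxes. This is listed as unproven in [11, 12]. Within quantum theory, the distribution is known to require entangled sources and measurements [14]. We prove that in *every* GPT it requires each of the three parties to swap entanglement (Theorem 9). We also find that the Spiral inflation of [1] detects a three-outcome member of the same family. The quantum violations found by Fraser and Wolfe [15] use larger inflations and four outcomes.

Several of our ingredients are known. The shareability of local correlations is discussed in [16], and conditioning on one party's record of a wiring is used in [8–10, 12]. The tradeoff between predictability and Bell violation [17] also underlies [5, 9, 10]. Our treatment of RGB4 follows the outline of the classical proof [13, 18], but needs a new rigidity argument, since neither hidden variables nor quantum operators are available.

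## II. Basic Definitions of Networks, Models and Fan-Outs

A **network** is a finite simple graph whose vertices are parties and whose edges are independent latent sources. Each party has an observed setting, possibly trivial, and an observed outcome, both of finite cardinality. The settings are independent root nodes. In the Triangle scenario we write the parties together with their sources as $A(X,Y)$, $B(Y,Z)$ and $C(Z,X)$.

A **model** assigns a state to each source and a measurement to each party and setting, within a causal GPT [3, 19]. We use only the following properties of such theories.

1. Independent copies of states and measurements can be composed in any arrangement that uses each system at most once. The resulting probabilities are linear in each state and factorize over disconnected parts.
2. Measuring systems and ignoring the outcome is the same as discarding them.
3. Every nonzero conditional state is a positive multiple of a normalized state.

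A source is **classical** if it distributes a random variable on which its two parties' choices of measurement may depend. A source not assumed to be classical is called nonclassical.

**Definition 1.** A measurement on systems $\mathsf S_1,\dots,\mathsf S_d$ is **non-swapping** if the following holds for all states $\omega_i$ of composites $\mathsf S_i\mathsf S_i'$, where $\mathsf S_i'$ may be trivial. When the measurement is applied to $\omega_1\otimes\dots\otimes\omega_d$, the unnormalized state left by each outcome $a$ has the form
$$\sum_{\lambda:\,a(\lambda)=a}p_\lambda\;\xi_1^\lambda\otimes\dots\otimes\xi_d^\lambda, \tag{1}$$
where $(p_\lambda)$ is a probability distribution and $\xi_i^\lambda$ is a normalized state of $\mathsf S_i'$. A party is non-swapping if all of its measurements are, with one system $\mathsf S_i$ for each of its sources.

By property 2, summing over outcomes gives
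$$\sum_\lambda p_\lambda\;\xi_1^\lambda\otimes\dots\otimes\xi_d^\lambda=\bar\omega_1\otimes\dots\otimes\bar\omega_d, \tag{2}$$
where $\bar\omega_i$ is the marginal of $\omega_i$ on $\mathsf S_i'$.

Every measurement whose effects are sums of product effects is non-swapping. So is every wiring, in which a party queries no-signalling boxes in an adaptive order and with adaptive inputs [7, 8, 20]. Indeed, let $\lambda$ be the party's complete record of inputs and outputs. The joint probability of all parties' records is a product of box probabilities, so conditioning on $\lambda$ replaces each box separately by a conditional box.

We recall the terminology of [1]. An **inflation** $G'$ consists of copies of the nodes, with each copy of a party having exactly one copy of each of its original parents. A set of observed nodes is **injectable** if its ancestry contains at most one copy of each node. It is **ai-expressible** if it is a union of injectable sets with disjoint ancestries. A distribution $P$ on the original network assigns its own marginals to the injectable sets, and their products to the ai-expressible sets. We say that $P$ **passes** $G'$ if all of these are marginals of one joint distribution.

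**Definition 2.** A **fan-out of type $U\Rightarrow V$** is a copy of the nonclassical source shared by $U$ and $V$ that has at least two children among the copies of $V$. Given a set $F$ of such arrows, an **$F$-inflation** is an inflation all of whose fan-outs have types in $F$.

A set $\mathbf W$ of observed nodes of an inflation is **fan-out-free** if no two copies of the same party in $\mathbf W$ share a nonclassical parent. By property 1, any model can actually be run on such a set. We call the result the **physical distribution** of $\mathbf W$. Every ai-expressible set is fan-out-free, and its physical distribution is the one assigned to it above.

## III. The Inflation Technique with Fan-Outs of Nonclassical Sources

### A. Constructing the Joint Distribution

Consider an ordered list of some of the parties. A nonclassical source of a listed party is **backward** for that party if it is shared with an earlier party in the list, and **forward** otherwise.

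**Lemma 3.** *Let a model in any GPT, an inflation $G'$ and a list be given, such that*

*(a) every listed party is non-swapping or has at most one forward source;*

*(b) whenever $G'$ has a fan-out of type $U\Rightarrow V$, the party $U$ is listed, and $V$ is either unlisted or later than $U$.*

*Then there is a joint distribution of the observed nodes of $G'$ whose marginal on every fan-out-free set is the physical distribution. In particular, the model's distribution passes $G'$.*

*Proof.* It suffices to construct the distribution for fixed values of all copies of the settings and classical sources, and then to sample these values independently. We allow each source copy to carry a state of its own, and use induction on the number of copies of listed parties.

Suppose that there are none. By (b), a source copy with a fan-out then has no children at its opposite end. Give each of its children an independent preparation of the relevant marginal state. The resulting arrangement has no fan-outs, so it defines a joint distribution. A fan-out-free set uses at most one of the preparations belonging to each source copy, and therefore has its physical distribution.

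Otherwise, let $U_1$ be a copy of the earliest listed party that still has copies. Its backward parents have no children at their opposite ends. By (b), each of its forward parents has $U_1$ as its only child at the near end.

Apply the measurement of $U_1$ to its ends of the forward parents, together with fresh preparations of the marginal states of the backward parents. By (a), the far ends of the forward parents are left in states of the form (1). If there is at most one forward parent, this follows from property 3.

For each $\lambda$, delete $U_1$, put the states $\xi_i^\lambda$ on these far ends, and leave all other states unchanged. The induction hypothesis provides a joint distribution $J_\lambda$ of the remaining nodes. Now sample $\lambda$ with probability $p_\lambda$, give $U_1$ the outcome $a(\lambda)$, and sample the remaining nodes from $J_\lambda$.

Let $\mathbf W$ be fan-out-free. The marginal of $J_\lambda$ on $\mathbf W\setminus\{U_1\}$ is physical, and hence is a fixed linear function of $\bigotimes_i\xi_i^\lambda$. If $U_1\notin\mathbf W$, then by (2) its average is the physical distribution of $\mathbf W$. If $U_1\in\mathbf W$, then no other member of $\mathbf W$ is a child of a backward parent of $U_1$. The fresh preparations are therefore the only ones that $\mathbf W$ uses, and (1) gives the physical distribution of $\mathbf W$. ∎

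### B. Characterizing the Valid Patterns of Fan-Outs

Condition (b) excludes directed cycles of arrows. The next example shows that this is necessary.

**Example 1 (Wired PR boxes fail a cyclic inflation).** Let $V_1,\dots,V_\ell$ form a cycle in the network, with $\ell\ge3$ and indices modulo $\ell$. Let the source $e_k$ between $V_{k-1}$ and $V_k$ be a PR box, whose two output bits are uniform and sum modulo 2 to the product of its input bits. The settings $s_k$ are uniform bits.

Party $V_k$ feeds $s_k$ into $e_k$ and obtains $r_k$. It then feeds $r_k$ into $e_{k+1}$ and obtains $\tilde r_k$. Thus $\tilde r_{k-1}\oplus r_k=r_{k-1}s_k$. Its outcome is $a_k=r_k\oplus\tilde r_k$ if $s_k=0$, and the uniform bit $a_k=r_k$ if $s_k=1$. It follows that
$$s_{k-1}=0,\ s_k=1\ \implies\ a_{k-1}=a_k, \tag{3}$$
$$s_1=\dots=s_\ell=0\ \implies\ a_1\oplus\dots\oplus a_\ell=0. \tag{4}$$

Inflate the network by adding, for each $k$, a copy $V_k'$ that shares $e_k$ with $V_k$ and has fresh copies of all its other parents. The fan-outs have types $V_{k-1}\Rightarrow V_k$. Suppose that the distribution passes this inflation.

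The primed parties with their settings and the unprimed settings together form an ai-expressible set. With positive probability, therefore, all $s_k=0$, all $s_k'=1$, and $\bigoplus_k a_k'=1$. Since $\{V_{k-1},V_k'\}$ with its settings is injectable, (3) then gives $a_{k-1}=a_k'$ for every $k$. This contradicts (4).

**Theorem 4.** *For a set $F$ of arrows on a network with settings, the following are equivalent.*

1. *$F$ has no directed cycle, where two opposite arrows count as a cycle.*
2. *In every GPT, every distribution generated by non-swapping parties passes every $F$-inflation.*
3. *Every distribution generated by wirings of PR boxes passes every $F$-inflation.*

*Proof.* For $1\Rightarrow2$, list the parties in a topological order of $F$ and apply Lemma 3. The implication $2\Rightarrow3$ holds because wirings are non-swapping.

For $3\Rightarrow1$, Example 1 excludes cycles of length at least three. If $F$ contains $U\Rightarrow V$ and $V\Rightarrow U$, let $U$ and $V$ feed their settings into one PR box and report its outputs. Take two copies of each party on a single copy of this source, with all other parents fresh. As in [1, Example 3], the settings realize all four input pairs at once with positive probability, and the four PR relations are inconsistent. ∎

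## IV. Deriving Inequalities that Witness Entanglement Swapping

In this section the parties have settings and may also share global randomness. Our inequalities are linear, so it suffices to prove them for a fixed value of that randomness.

### A. Three Parties with Binary Settings and Outcomes

Write $A_s,B_t,C_w\in\{0,1\}$ for the outcomes at settings $s,t,w\in\{0,1\}$. We need a standard bound on Bell violation in terms of predictability (cf. [17]).

**Lemma 5.** *For a bipartite no-signalling box, put $D_{st}=\Pr(A_s\ne B_t)$, $\alpha=\mathbb E[A_0]$ and $\beta=\mathbb E[B_0]$. Then*
$$D_{00}-D_{01}-D_{10}-D_{11}\le2\min\{\alpha,1-\alpha,\beta,1-\beta\}.$$

*Proof.* Since $|\mathbb E[A_s]-\mathbb E[B_t]|\le D_{st}$, we have $|\alpha-\beta|\le D_{01}+D_{11}+D_{10}$. The left-hand side is thus at most $D_{00}-|\alpha-\beta|=2\min\{P(01|00),P(10|00)\}$. ∎

For the Triangle scenario, define
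$$\Gamma_{st}=\Pr(C_1=1,\ A_s\ne B_t),\qquad \Gamma=\Gamma_{00}-\Gamma_{01}-\Gamma_{10}-\Gamma_{11},$$
$$\Delta=\mathbb E[C_1(1-A_0-B_0)]+\mathbb E[A_0(1-C_0)]+\mathbb E[B_0C_0].$$

**Theorem 6.** *In every GPT, every model of the Triangle scenario with shared randomness in which $C$ is non-swapping satisfies*
$$\Gamma\le\tfrac1{16}\mathbb E[C_1]+16\,\Delta. \tag{5}$$

*Proof.* Add to the triangle two copies $A'(X,Y')$ and $B'(Y'',Z)$, both at setting 0. The fan-outs have types $C\Rightarrow A$ and $C\Rightarrow B$, so Lemma 3 applies with the list $(C)$.

Let $C$ use setting 1, and condition on the variable $\lambda$ of the construction. The pair $(A,B)$ is then described by a no-signalling box, with means $\alpha_\lambda$ and $\beta_\lambda$ at setting 0. The copies $A'$ and $B'$ are independent and have these same means. With $m=\min\{1-\alpha_\lambda,1-\beta_\lambda\}$, the bound of Lemma 5 is at most
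$$2m\le\tfrac1{16}+16m^2\le\tfrac1{16}+16(1-\alpha_\lambda)(1-\beta_\lambda).$$
Summing with weights $p_\lambda$ over those $\lambda$ for which $C_1=1$ gives
$$\Gamma\le\tfrac1{16}\mathbb E[C_1]+16\,\mathbb E[C_1(1-A')(1-B')].$$

The set $\{A',B',C\}$ is fan-out-free, being the Cut inflation of [1]. In its physical distribution, $\mathbb E[A'B']$ does not depend on the setting of $C$. Moreover, we have the pointwise inequalities
$$C_1(1-A')(1-B')\le C_1(1-A'-B')+A'B',\qquad A'B'\le A'(1-C_0)+B'C_0.$$
Since $\{A',C\}$ and $\{B',C\}$ are injectable, taking expectations yields $\mathbb E[C_1(1-A')(1-B')]\le\Delta$. ∎

**Example 2 (A quantum violation with two pairs of qubits).** Let $X$ and $Z$ each emit $\sqrt{1-\varepsilon}\,|00\rangle+\sqrt\varepsilon\,|11\rangle$, and leave $Y$ unused. At setting 0, $C$ measures its qubit from $X$ in the computational basis. At setting 1, its outcome 1 corresponds to the projector
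$$|\Psi^+\rangle\langle\Psi^+|+|11\rangle\langle11|,\qquad |\Psi^+\rangle=(|01\rangle+|10\rangle)/\sqrt2.$$
Both $A$ and $B$ measure $\sigma_z$ at setting 0 and $-\frac12\sigma_z+\frac{\sqrt3}2\sigma_x$ at setting 1, reporting the eigenvalue $+1$ as 0.

The event $C_1=1$ has probability $\varepsilon$ and leaves $A$ and $B$ in the unnormalized state
$$\varepsilon(1-\varepsilon)|\Psi^+\rangle\langle\Psi^+|+\varepsilon^2|11\rangle\langle11|.$$
Hence $\Delta=-\varepsilon^2+0+\varepsilon^2=0$. The probabilities $(D_{00},D_{01},D_{10},D_{11})$ equal $(1,\frac14,\frac14,\frac14)$ on $|\Psi^+\rangle$ and $(0,\frac34,\frac34,\frac38)$ on $|11\rangle$, so that $\Gamma=\varepsilon(2-17\varepsilon)/8$. At $\varepsilon=1/17$, inequality (5) would read $\frac1{136}\le\frac1{272}$.

No wiring of bipartite no-signalling boxes with shared randomness can therefore reproduce this behaviour, or approximate it arbitrarily well. No scenario with fewer parties, settings or outcomes admits such a separation [11].

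### B. $K+1$ Parties with $K$-Partite Sources

Additional outcomes make the argument more tolerant of noise, and allow it to be extended to larger sources. Consider parties $A^1,\dots,A^K,C$, where $K\ge2$ and every $K$ of the parties share a source.

Each $A^j$ has a setting with outcome $R^j$. For $j\ne2$ it has a second setting, with outcome $M^j$, while $A^2$ has two further settings, with outcomes $N_0$ and $N_1$. All of these outcomes are $\pm1$. The first setting of $C$ yields a string $d\in\{\pm1\}^K$. The second yields either a nonconstant string $c\in\{\pm1\}^K$ or a *herald* carrying a sign $\eta$.

Let $H$ be the indicator of a herald, and let $E_j$ be the event that the second setting yields a string with $c_j\neq c_{j+1}$. Put
$$\mathcal B=\sum_{t=0,1}\Big(\mathbb E[HR^1N_t]+(-1)^t\,\mathbb E\Big[H\eta N_t\prod_{j\ne2}M^j\Big]\Big)-2\,\mathbb E[H],$$
$$\Delta_j=\Pr(R^j\ne d_j)+\Pr(R^{j+1}\ne d_j)-\Pr(E_j)+\Pr(E_j,\,R^j\ne c_j)+\Pr(E_j,\,R^{j+1}\ne c_{j+1}).$$

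**Theorem 7.** *In every GPT, every model with $K$-partite sources and shared randomness in which $C$ is non-swapping satisfies*
$$\mathcal B\le4\sum_{j=1}^{K-1}\Delta_j. \tag{6}$$

The proof is given in Appendix A.

**Example 3 (A quantum violation with $K$ Bell pairs).** Let $C$ share $(|00\rangle+|11\rangle)/\sqrt2$ with each $A^j$. Take $R^j=\sigma_z$, $M^j=\sigma_x$ and $N_t=(\sigma_z+(-1)^t\sigma_x)/\sqrt2$. The first measurement of $C$ is in the $\sigma_z$ product basis. The second uses the same basis, except that $|0\cdots0\rangle$ and $|1\cdots1\rangle$ are replaced by the heralds $(|0\cdots0\rangle+\eta|1\cdots1\rangle)/\sqrt2$. Then
$$\Delta_j=0+\tfrac12-\tfrac12=0,\qquad \mathcal B=2^{1-K}(2\sqrt2-2)>0.$$
The number of parties is optimal, because any behaviour of $K$ parties is itself a $K$-partite box.

For $K=2$ and Werner states of visibility $\nu$, one has $\mathcal B=\sqrt2\nu^2-1$ and $\Delta_1=1-\nu$. The violation thus persists for all $\nu\ge0.94$.

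## V. Witnessing Incompatibility in the Triangle Scenario without Settings

We now remove both the settings and the shared randomness. Fix $0<p<1$ and $u,v>0$ with $u^2+v^2=1$. In the RGB4 family [13], each source emits $\sqrt{1-p}\,|00\rangle+\sqrt p\,|11\rangle$. Each party orders its qubits as in $A(X,Y)$, $B(Y,Z)$, $C(Z,X)$ and measures in the basis
$$|{\uparrow}\rangle=|10\rangle,\quad|{\downarrow}\rangle=|01\rangle,\quad|\chi_0\rangle=u|00\rangle+v|11\rangle,\quad|\chi_1\rangle=v|00\rangle-u|11\rangle.$$
The resulting distribution $P^{p,u}$ is cyclically symmetric.

Put $n(\uparrow)=1$, $n(\downarrow)=-1$ and $n(\chi_0)=n(\chi_1)=0$. The projectors associated with the values of $n$ are diagonal in the computational basis. Hence
$$(n(A),n(B),n(C))\ \text{ is distributed as }\ (x-y,\ y-z,\ z-x), \tag{7}$$
where $x,y,z$ are independent bits of mean $p$. We will also use
$$P_{AB}(\chi_0,\uparrow)=p^2(1-p)v^2,\qquad P_{ABC}(\chi_1,\chi_1,\chi_1)=p^3(u^3-rv^3)^2, \tag{8}$$
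where $r=((1-p)/p)^{3/2}$.

### A. Theory-Independent Rigidity

In a classical model, (7) forces each source to carry a bit [13, 18]. A general model offers no latent variables of which such bits could be functions. We recover them instead from the *observed* nodes of an infinite line of copies.

A **line process** for a distribution $P$ is a sequence $(L_k)_{k\in\mathbb Z}$, where $L_k$ is a copy of $C,A,B$ for $k\equiv0,1,2 \pmod 3$ respectively, with two properties:

- Each consecutive pair is distributed according to the corresponding marginal of $P$.
- For every $k$, the families $L_{<k}$ and $L_{>k}$ are independent.

**Lemma 8.** *For every line process of $P^{p,u}$, there are independent bits $t_k$ of mean $p$ with $n(L_k)=t_k-t_{k+1}$. Almost surely, $t_k$ is both a function of $L_{<k}$ and a function of $L_{\ge k}$. Moreover, the event*
$$\Omega_k=\{L_k=\chi_0,\ t_k=t_{k+1}=1\}$$
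*has probability $p^2v^2$, is independent of $t_{k-1}$, and is independent of $t_{k+2}$.*

*Proof.* Write $n_k=n(L_k)$ and $\sigma=p(1-p)$. By (7), $\mathbb E[n_k]=0$, $\mathbb E[n_k^2]=2\sigma$ and $\mathbb E[n_kn_{k+1}]=-\sigma$. All other covariances vanish by independence.

Let $(g_k)$ be orthogonal vectors of squared norm $\sigma$ in a real Hilbert space. The differences $g_k-g_{k+1}$ have the same Gram matrix as the $n_k$. The map $g_k-g_{k+1}\mapsto n_k$ therefore extends to an isometry from their closed span into $L^2$. That span contains $g_k$, because
$$g_k=\lim_{N\to\infty}\frac1N\sum_{m=1}^N(g_k-g_{k+m})=\lim_{N\to\infty}\frac1N\sum_{m=1}^N(g_k-g_{k-m}).$$

The image $\tau_k$ of $g_k$ has mean zero and variance $\sigma$, and $n_k=\tau_k-\tau_{k+1}$. The first limit shows that $\tau_k$ is a function of $L_{\ge k}$, and the second that it is a function of $L_{<k}$. In particular, $\tau_{k+1}$ is independent of $(\tau_j)_{j\le k}$. The $\tau_k$ are thus mutually independent.

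Neither $\tau_k$ nor $\tau_{k+1}$ is constant. Take any points $a<a'$ in the support of $\tau_k$ and $b<b'$ in that of $\tau_{k+1}$. By independence, the three numbers $a-b'<a-b<a'-b$ lie in $\{-1,0,1\}$. So $a=b$ and $a'=b'=a+1$. It follows that all the $\tau_k$ have one and the same support $\{a,a+1\}$.

The variables $t_k=\tau_k-a$ are then bits with a common mean $q$. Comparing the variance and $\Pr(n_k=1,n_{k+1}=-1)$ with (7) gives $q(1-q)=p(1-p)$ and $q^2(1-q)=p^2(1-p)$. Hence $q=p$.

The event $\Omega_k$ is determined by $L_{\le k}$, and also by $L_{\ge k}$. Since $t_{k+2}$ is determined by $L_{\ge k+2}$ and $t_{k-1}$ by $L_{\le k-2}$, the two independence claims follow. Finally,
$$\{L_k=\chi_0,\ L_{k+1}={\uparrow}\}=\Omega_k\cap\{t_{k+2}=0\},$$
so (8) gives $\Pr(\Omega_k)=p^2v^2$. ∎

### B. Incompatibility of RGB4 with a Non-Swapping Party

**Theorem 9.** *Suppose that*
$$(u^3-rv^3)^2+3v^2<1. \tag{9}$$
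*Then $P^{p,u}$ has a neighbourhood in which no distribution has a GPT model with a non-swapping party or a classical source. In particular, no distribution in this neighbourhood arises from wirings of no-signalling boxes.*

Condition (9) holds for every $p$ once $v$ is small enough. For maximally entangled sources it reads $3v<2u^3$, or $0.785\lesssim u^2<1$. This is the range in which Renou et al. proved that distribution to be nonclassical.

*Proof.* By cyclic symmetry, it suffices to consider models in which $C$ is non-swapping or has a classical source. In both cases the list $(C)$ satisfies condition (a) of Lemma 3.

Unroll the triangle into a line $(L_k)$, with one source copy between each consecutive pair. Let $Z_0$ and $X_0$ be the parents of $L_0$. Attach two more parties $A^*(X_0,Y^*)$ and $B^*(Y^*,Z_0)$, where $Y^*$ is fresh, so that they form a triangle with $L_0$. The only fan-outs have types $C\Rightarrow A$ and $C\Rightarrow B$.

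Apply Lemma 3 to finite truncations of this inflation, and take a subsequence along which all finite marginals converge. If $P$ is the model's distribution, we obtain a joint distribution in which:

1. $(L_k)$ is a line process for $P$;
2. $(A^*,B^*,L_0)$ has distribution $P$;
3. $(L_{\le0},A^*)$ is distributed as $(L_{\le0},L_1)$;
4. $(B^*,L_{\ge0})$ is distributed as $(L_{-1},L_{\ge0})$.

These are polynomial equations among $P$ and finite marginals. By the same compactness argument, the set of $P$ for which they can be satisfied is closed. It therefore suffices to show that this set does not contain $P^{p,u}$.

Suppose that it does. Take the bits of Lemma 8 and consider the event
$$E=\{t_0=t_1=1,\ n(A^*)=0\}.$$
Since $t_0$ and $t_1$ are functions of $L_{\le0}$, item 3 allows us to replace $A^*$ by $L_1$:
$$\Pr(E)=\Pr(t_0=t_1=t_2=1)=p^3,$$
$$\Pr(E,\ L_0=\chi_0)=\Pr(\Omega_0,\ t_2=1)=p^3v^2,$$
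$$\Pr(E,\ A^*=\chi_0)=\Pr(\Omega_1,\ t_0=1)=p^3v^2.$$
They are also functions of $L_{\ge0}$, so item 4 gives
$$\Pr(E,\ B^*=\chi_0)\le\Pr(t_0=t_1=1,\ B^*=\chi_0)=\Pr(\Omega_{-1},\ t_1=1)=p^3v^2.$$

On $E$ we have $n(L_0)=n(A^*)=0$, and hence $n(B^*)=0$ by item 2 and (7). So either one of these three outcomes is $\chi_0$, or all three are $\chi_1$. By the union bound and (8),
$$p^3\le3p^3v^2+p^3(u^3-rv^3)^2,$$
which contradicts (9). ∎

### C. The Spiral Inflation Revisited

The Spiral inflation of [1] adds $A_2(X_1,Y_2)$, $B_2(Y_1,Z_2)$ and $C_2(Z_1,X_2)$ to a triangle $A_1,B_1,C_1$. Its fan-outs form the cycle $C\Rightarrow A\Rightarrow B\Rightarrow C$. A single classical source breaks this cycle.

**Corollary 10.** *Every GPT model of the Triangle scenario with at least one classical source passes the Spiral inflation. In particular, for any sets of outcomes $S$ and $T$, with $\bar T$ the complement of $T$,*
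$$P_A(S)P_B(S)P_C(S)\le P_{ABC}(T,T,T)+P_{AB}(\bar T,S)P_C(S)+P_{BC}(\bar T,S)P_A(S)+P_{CA}(\bar T,S)P_B(S). \tag{10}$$

*Proof.* By symmetry, let $Z$ be classical. With the list $(C,A)$, the only forward source of $C$ is $X$, and the only forward source of $A$ is $Y$. Lemma 3 therefore applies without any assumption on the measurements.

If $A_2,B_2,C_2\in S$, then either $A_1,B_1,C_1\in T$ or one of these three lies in $\bar T$. Apply the union bound, and factorize the ai-expressible set $\{A_1,B_2\}\cup\{C_2\}$ and its cyclic images. ∎

For $S=\bar T$, inequality (10) is the one used in [1, Example 6] against the W-type distribution. Letting $S$ and $\bar T$ differ exposes a quantum violation.

**Example 4 (A quantum violation of the Spiral inflation with three outcomes).** Coarse-grain $P^{p,u}$ to the outcomes $S=\{\uparrow\}$, $T=\{\downarrow,\chi_1\}$ and $\{\chi_0\}$, and take $v^2=p$. By (7), three outcomes in $T$ must all be $\chi_1$. By (8), this has probability zero. Also $P_A(S)=p(1-p)$ and $P_{AB}(\bar T,S)=P_{AB}(\chi_0,\uparrow)=p^3(1-p)$. Inequality (10) becomes
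$$p^3(1-p)^3\le3p^4(1-p)^2,$$
which fails for every $p<1/4$.

At $p=1/6$, the violation survives $0.8\%$ white noise on each source (Appendix B). For comparison, Boreiri et al. [21] reach about $0.55\%$ for a family containing this one, and exclude only fully classical models.

## VI. Conclusions

A fan-out does not by itself commit the inflation technique to classical sources. Any acyclic pattern of fan-outs is valid when the parties do not swap entanglement, and acyclicity is necessary already for PR boxes. The resulting constraints witness entanglement swapping without assuming quantum theory, even when every pair of parties shares an arbitrary source.

Theorem 4 classifies patterns of fan-outs rather than individual inflations, and we have not determined which patterns are valid for unrestricted quantum measurements. The neighbourhood in Theorem 9 comes from compactness, so an explicit noise tolerance would require a quantitative version of Lemma 8. We also do not know whether the Spiral inflation has a quantum violation with binary outcomes.

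## Appendix A: Proof of the Inequality for $K$-Partite Sources

Fix the shared randomness. Let $Y$ be the source shared by $A^1,\dots,A^K$, and let $X_i$ be the source shared by all parties except $A^i$. Sources on smaller sets of parties can be absorbed into these.

Apply (1) to the second measurement of $C$. Given $\lambda$, the other parties share $Y$ and independent states $\xi_1^\lambda,\dots,\xi_K^\lambda$, where $\xi_i^\lambda$ does not reach $A^i$. Put $\alpha_\lambda=\Pr(R^1=1\mid\lambda)$ and $m_\lambda=\min\{\alpha_\lambda,1-\alpha_\lambda\}$.

*Step 1.* Fix a heralding $\lambda$, and condition also on $M^3,\dots,M^K$. Then $A^1$ and $A^2$ share a no-signalling box, and $\eta M^3\cdots M^K$ is a constant sign, which we absorb into $M^1$. Apply Lemma 5 with $R^1,M^1,-N_1,N_0$ in the roles of $A_0,A_1,B_0,B_1$. For this box it gives
$$\mathbb E[R^1N_0]+\mathbb E[R^1N_1]+\mathbb E[M^1N_0]-\mathbb E[M^1N_1]-2\le4\min_{\pm}\Pr(R^1=\pm1).$$
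Averaging, and using concavity of the minimum, we obtain
$$\mathcal B\le4\sum_{\lambda\text{ heralding}}p_\lambda m_\lambda. \tag{A1}$$

*Step 2.* Let $Q$ be the physical distribution of the inflation in which every $A^j$ receives its own copy of $Y$. Let $Q_\lambda$ be the corresponding distribution with the states $\xi_i^\lambda$. We use a chain of the kind employed in [5].

Prepare every $\xi_i^\lambda$ twice. Let $A^j$ use its own copy of $Y$, the first preparation of $\xi_i^\lambda$ for $i>j$, and the second for $i<j$. The parties $A^j$ and $A^{j+1}$ use the same preparation of every $\xi_i^\lambda$ that reaches both, so their pair marginal is that of $Q_\lambda$. The parties $A^1$ and $A^K$ have no preparation in common. Thus $R^1$ and $R^K$ are independent, and they differ with probability at least $m_\lambda$. By the union bound,
$$m_\lambda\le\sum_{j=1}^{K-1}Q_\lambda(R^j\ne R^{j+1}). \tag{A2}$$

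*Step 3.* The event $E_j$ excludes a herald, so
$$\sum_{\lambda\text{ heralding}}p_\lambda\, Q_\lambda(R^j\ne R^{j+1})\le Q(R^j\ne R^{j+1})-Q(E_j,\ R^j\ne R^{j+1}). \tag{A3}$$
The first term on the right does not depend on the setting of $C$. It is therefore at most $Q(R^j\ne d_j)+Q(R^{j+1}\ne d_j)$. The subtracted term is at least
$$Q(E_j)-Q(E_j,\ R^j\ne c_j)-Q(E_j,\ R^{j+1}\ne c_{j+1}).$$
Each of these probabilities involves only $C$ and at most one other party, so it has the same value in the original model. The right-hand side of (A3) is thus at most $\Delta_j$. Together with (A1) and (A2), this proves (6). ∎

## Appendix B: The Spiral Inequality under White Noise

Replace each source state $\psi$ in Example 4 by $(1-w)\psi+wI/4$. Arrange the diagonal entries of this state, and those of the projector for $T$, in the matrices
$$\mathsf D=(1-w)\begin{pmatrix}1-p&0\\0&p\end{pmatrix}+\frac w4\begin{pmatrix}1&1\\1&1\end{pmatrix},\qquad \mathsf T=\begin{pmatrix}v^2&1\\0&u^2\end{pmatrix}.$$
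The only off-diagonal entries of the state and the projector connect $|00\rangle$ with $|11\rangle$. They contribute only when they occur at every source and every party. With $\tilde p=(1-w)p+w/2$, it follows that
$$P_A(S)=\tilde p(1-\tilde p),$$
$$P_{AB}(\bar T,S)=(1-\tilde p)\big[\mathsf D_{11}\,\tilde p\,v^2+\mathsf D_{01}\big((1-\tilde p)u^2+\tilde p\big)\big],$$
$$P_{ABC}(T,T,T)=\operatorname{tr}\big[(\mathsf{TD})^3\big]-2\big[(1-w)\,uv\sqrt{p(1-p)}\big]^3.$$
At $p=v^2=1/6$ and $w=0.008$, these are approximately $0.140660$, $0.005354$ and $0.000466$. The left-hand side of (10) is then $2.783\times10^{-3}$, while the right-hand side is $2.725\times10^{-3}$.
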